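\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Adversarial Channels with $O(1)$-Bit Feedback:\\ A Linear Programming Converse and\\ Corrected Capacity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-error communication with deterministic codes over a $q$-ary channel in which an adversary may corrupt a fraction $p$ and erase a fraction $r$ of the $n$ symbols. The receiver returns $O(1)$ noiseless bits at times fixed in advance. Ruzomberka, Jang, Love and Poor stated a formula for the capacity of this channel. We prove a stronger converse, valid for up to $(1-\epsilon)\log_2 n$ feedback bits. For every $q$, it shows that the formula is too large on a range of parameters. For $q=2$ and $r=0$, this range includes all $p\in[0.06,1/4)$.

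In place of the formula, we show that for $2p+r<1-1/q$ the capacity lies between $a$ times the Gilbert--Varshamov bound and $a$ times the first linear programming bound, both at relative distance $p/a$, where $a=1-\frac{q}{q-1}(p+r)$. These bounds do not meet for $p>0$. They do show that, for fixed $r$, the capacity vanishes as $\Delta^{2+o(1)}$ in $\Delta=1-1/q-2p-r$, whereas the formula vanishes linearly. For erasures alone the formula is correct, and for $0<r<1-1/q$ we show that $\Theta(\log(1/\epsilon))$ feedback bits are necessary and sufficient to come within $\epsilon$ of it.
\end{abstract}

\section{Introduction}

How much of the benefit of feedback survives when the receiver can say almost nothing? Feedback has been known since Shannon \cite{Shannon} to help when no decoding error is tolerated, but the classical schemes report every received symbol to the sender.

Suppose that Alice sends $n$ symbols from an alphabet of size $q\ge2$ to Bob. An adversary who knows the code and the message may alter $pn$ symbols and erase $rn$ symbols. At times fixed in advance, Bob sends noiseless feedback, at most $B(n)$ bits in all. The supremum of the rates at which Bob can always decode correctly is the zero-error capacity $C_q^B(p,r)$.

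\subsection{Binary Error Channels with Full and Partial Feedback}

For $q=2$ and $r=0$, Berlekamp \cite{Berlekamp} and Zigangirov \cite{Zigangirov} found the capacity with full feedback. It equals the Hamming bound $1-H_2(p)$ for $p\le(3-\sqrt5)/4$ and is positive for $p<1/3$. Without feedback, positive rates end at $p=1/4$. Haeupler, Kamath and Velingker \cite{HKV} asked what happens in between. Gupta, Guruswami and Zhang \cite{GGZ} showed that logarithmically many feedback bits suffice to approach $1/3$ and are needed to pass $1/4$.

\subsection{$q$-ary Error-Erasure Channels with $O(1)$-Bit Feedback}

Ruzomberka, Jang, Love and Poor \cite{RJLP} introduced the capacity $C_q^{O(1)}(p,r)$, the supremum of $C_q^B(p,r)$ over constant $B$. Let $H_q$ be the $q$-ary entropy function, and put
\[
\theta=1-\frac1q,\qquad \Delta=\theta-2p-r,\qquad a=1-\frac{p+r}{\theta}=\frac{p+\Delta}{\theta}.
\]
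Their main theorem states that the capacity is zero for $\Delta\le0$, and that for $\Delta>0$ it equals
\begin{equation}\label{eq:F}
F_q(p,r)=\min_{\bar p\in[0,p]}\alpha(\bar p)\Big(1-H_q\Big(\frac{\bar p}{\alpha(\bar p)}\Big)\Big),\qquad \alpha(\bar p)=\frac{\Delta+2\bar p}{\theta}.
\end{equation}
Let $p^*$ be the minimizer of $(1-H_q(\delta))/(\theta-2\delta)$ on $[0,\theta/2)$. For $q=2$ we have $p^*\approx0.0804$. When $p\le p^*$, $F_q(p,0)$ is the Hamming bound, so that $O(1)$ bits would do as well as full feedback.

We show that the converse half of this theorem can be strictly improved. Its achievability half is therefore false in general. Section~\ref{sec:gap} locates the gap in its proof.

\subsection{Results \& Discussion}

For $\delta\in[0,\theta]$, the Gilbert--Varshamov (GV) bound is $1-H_q(\delta)$, and the first linear programming bound \cite{MRRW} is
\[
\Lambda_q(\delta)=H_q(\gamma(\delta)),\qquad \gamma(\delta)=\frac1q\Big(\sqrt{(q-1)(1-\delta)}-\sqrt\delta\Big)^2 .
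\]
Define
\begin{equation}\label{eq:U}
U_q(p,r)=\min\big[\ell_1(1-H_q(\delta_1))+\ell_2\Lambda_q(\delta_2)\big],
\end{equation}
where the minimum is over $\delta_1,\delta_2\in[0,\theta]$ and $\ell_1,\ell_2\ge0$ such that $\ell_1+\ell_2\le1$ and
\begin{align}
\ell_1\delta_1+\ell_2\delta_2&\le p,\label{eq:c1}\\
2\ell_1\delta_1+\ell_2\delta_2+\theta(1-\ell_1-\ell_2)&\le2p+r.\label{eq:c2}
\end{align}
All results below concern the model of \cite{RJLP}, which has deterministic codes, fixed feedback times and zero error.

\begin{theorem}\label{thm:main}
Suppose that $q\ge2$, $p,r\ge0$ and $2p+r<\theta$. Then
\[
a\Big(1-H_q\Big(\frac pa\Big)\Big)\le C_q^{O(1)}(p,r)\le U_q(p,r)\le\min\Big\{a\,\Lambda_q\Big(\frac pa\Big),\,F_q(p,r)\Big\}.
\]
Moreover, $C_q^B(p,r)\le U_q(p,r)$ whenever $B(n)2^{B(n)}=o(n)$. This includes $B(n)\le(1-\epsilon)\log_2n$ for any fixed $\epsilon>0$.
\end{theorem}

The last inequality in the display comes from two feasible points of \eqref{eq:U}. One has $\ell_1=0$, $\ell_2=a$ and $\delta_2=p/a$. The other has $\ell_2=0$, $\ell_1=\alpha(\bar p)$ and $\delta_1=\bar p/\ell_1$. By strict concavity of $H_q$, the lower bound exceeds the GV rate without feedback, $1-H_q(2p+r)$, whenever $p+r>0$. Table~\ref{tab} gives some values.

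\begin{table}[h]
\centering
\caption{Binary error channel ($q=2$, $r=0$), rounded values.}\label{tab}
\begin{tabular}{c|ccc}
$p$ & Lower bound & Upper bound $a\Lambda_2(p/a)$ & Formula \eqref{eq:F}\\\hline
$0.15$ & $0.175$ & $0.305$ & $0.352$\\
$0.20$ & $0.049$ & $0.112$ & $0.176$\\
$0.24$ & $0.0022$ & $0.0084$ & $0.0352$
\end{tabular}
\end{table}

Theorem~\ref{thm:main} determines the order of the capacity up to a logarithmic factor.

\begin{corollary}[Order of the Capacity]\label{cor:order}
Under the assumptions of Theorem~\ref{thm:main},
\[
\frac{2}{\ln q}\cdot\frac{\Delta^2}{a}\le C_q^{O(1)}(p,r)\le q\,\frac{\Delta^2}{a}\log_q\frac{e\,a^2}{\Delta^2}.
\]
Thus, for fixed $q$ and $r<\theta$, the capacity is $\Delta^{2+o(1)}$ as $\Delta\downarrow0$, while $F_q(p,r)=\Theta(\Delta)$.
\end{corollary}

The formula also fails far from the threshold, including part of the range in which it equals the Hamming bound.

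\begin{corollary}[Strict Improvement]\label{cor:strict}
For every $q\ge2$ there is $p_0\in(0,p^*)$ such that $U_q(p,r)<F_q(p,r)$ whenever $2p+r<\theta$ and $p\ge p_0(1-r/\theta)$. For $q=2$ one may take $p_0=0.06$.
\end{corollary}

We do not determine the capacity exactly for any $p>0$ with $\Delta>0$. Removing the logarithm from Corollary~\ref{cor:order} would show that ordinary codes of relative distance $\theta-\Delta$ have rate $O(\Delta^2)$, which to our knowledge is open. We also do not decide whether \eqref{eq:F} holds for very small $p>0$. If it holds for $r=0$ and some $p\in(0,p^*]$, then there are ordinary $q$-ary codes whose rate exceeds the GV bound (Appendix~\ref{app:small}).

For $p=0$ the bounds of Theorem~\ref{thm:main} meet and confirm the value $1-r/\theta$ given by \eqref{eq:F}. It is asked in \cite{RJLP} whether the number of feedback bits must grow as the rate approaches capacity. For erasures, we show that it must and find the order of growth.

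\begin{theorem}[Erasures]\label{thm:bits}
Fix $q\ge2$ and $r\in(0,\theta)$. As $\epsilon\downarrow0$, the least constant $B$ with $C_q^B(0,r)\ge1-r/\theta-\epsilon$ is $\Theta(\log(1/\epsilon))$.
\end{theorem}

\subsection{Related Work}

The closest work is \cite{RJLP}. Its converse adapts the ``babble-and-push'' attack on causal channels \cite{DJLS,CJL}. It uses Ramsey's theorem to find two messages whose codewords stay close under every future feedback sequence. Ramsey's theorem also underlies the feedback lower bound of \cite{GGZ}. We keep the idea of such a pair and add a stage to the attack, in which errors are charged to only one of the two messages.

Our scheme is a variant of the one in \cite{RJLP}, which builds on \cite{CJL}. Listing candidates and then separating them is also the basis of two-stage coding \cite{LLP}. For nonbinary codes with full feedback see \cite{ADL}, and for list decoding with little feedback see \cite{Joshi}.

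Our converse uses two further ideas from elsewhere. The first is the derivation of the linear programming bound from the top eigenvector of a Hamming ball \cite{FT,NS}. The second is a test function with nonnegative Taylor coefficients, which Balister et al.\ \cite{Balister} introduced to control several inner products at once. Narang and Tang \cite{NT} developed this into a method for composing semidefinite certificates. Our Lemma~\ref{lem:combine} is a weighted variant, in which one matrix need only be positive semidefinite after multiplication by the weight. The binary bounds of \cite{MRRW} have recently been improved (see \cite{AG,Barg}), and we have not tried to import those improvements.

\subsection{Organization \& Notation}

Section~\ref{sec:model} gives the model and Section~\ref{sec:scheme} the coding scheme. Sections~\ref{sec:lb} and~\ref{sec:ub} prove Theorem~\ref{thm:main}, and Section~\ref{sec:end} concludes. The corollaries and Theorem~\ref{thm:bits} are proved in the appendices.

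Let $\mathcal Q=\mathbb Z/q\mathbb Z$ and $[K]=\{1,\dots,K\}$. The distance $d_H$ counts disagreements in unerased positions, and $\circ$ denotes concatenation. For $0\le v\le\theta u$, let $g(u,v)=u(1-H_q(v/u))$, with $g(0,0)=0$. This function is convex and homogeneous, hence subadditive. It satisfies
\begin{equation}\label{eq:g}
g(u,\theta u)=0,\qquad \partial_ug=1+\log_q(1-v/u)\ge0,\qquad \partial_vg=-H_q'(v/u).
\end{equation}
For $\delta\le\theta$, a ball of radius $\delta k$ in $\mathcal Q^k$ has at most $q^{kH_q(\delta)}$ and at least $q^{kH_q(\delta)-o(k)}$ points. We omit rounding of lengths where it only changes by $O(1)$ an inequality with slack linear in $n$.

\section{Channel Model}\label{sec:model}

\subsection{Codes with Feedback}

A code of length $n$ and rate $R$ has $q^{Rn}$ messages, feedback times $1\le t_1<\dots<t_T<n$, and a feedback alphabet $\mathcal Z$ with $|\mathcal Z|^T\le2^{B(n)}$. Bob receives $\bm y\in(\mathcal Q\cup\{?\})^n$. At time $t_k$ he sends a symbol $z_k\in\mathcal Z$ determined by $y_1,\dots,y_{t_k}$. We write $f(\bm y)=(z_1,\dots,z_T)$.

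For a message $m$ and $\bm z\in\mathcal Z^T$, Alice's codeword is $\mathcal C(m;\bm z)\in\mathcal Q^n$. Its $i$th symbol depends only on $m$ and on the $z_k$ with $t_k<i$.

\subsection{Capacity}

A word $\bm y$ is \emph{consistent} with $m$ if it has at most $rn$ erasures and $d_H(\mathcal C(m;f(\bm y)),\bm y)\le pn$. These are exactly the words that the adversary can produce when Alice sends $m$. Two distinct messages are \emph{confusable} if some word is consistent with both. A code can be decoded with zero error if and only if it has no confusable pair. The capacity $C_q^B(p,r)$ is the supremum of the rates at which such codes exist for all large $n$.

\section{Achievability Scheme}\label{sec:scheme}

Fix $0<R<g(a,p)$. Since $p<\theta a$, there is $b<a$ with $p<\theta b$ and $g(b,p)>R$. Choose integers $N$, $L$ and $K$, in this order, such that with $\epsilon=1/N$,
\begin{equation}\label{eq:par}
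2\epsilon<\theta(a-b),\qquad L\,(g(b,p)-R)\ge2,\qquad K\ge LN^3\ln q .
\end{equation}

\subsection{Feedback Times and Encoding}

The transmission is cut into $N$ blocks of length $n/N$. After each block $j<N$, Bob sends $z_j\in[K]$. The total feedback is therefore independent of $n$. In block $j$ Alice sends a sub-codeword $\mathcal C_j(m;z_{j-1})$, where $z_0=1$.

\subsection{Feedback Function}

Define the list radius
\[
\rho(u)=p-\theta\max\{b-u,0\}.
\]
Suppose that Bob has $un$ unerased symbols after block $j$. His list $\mathcal L_j$ consists of the messages whose first $j$ sub-codewords, under the feedback sent so far, are within total distance $\rho(u)n$ of what he has received. Since $\rho(0)<0$, we have $\mathcal L_0=\emptyset$. Bob chooses $z_j$ to satisfy the \emph{Separation Condition}
\begin{equation}\label{eq:sep}
d_H\big(\mathcal C_{j+1}(m;z_j),\mathcal C_{j+1}(m';z_j)\big)\ge(\theta-\epsilon)\frac nN\quad\text{for all distinct }m,m'\in\mathcal L_j .
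\end{equation}

\subsection{Decoding}

Bob outputs the message that is consistent with $\bm y$. We show below that it is unique.

\subsection{Relationship to the Scheme of \cite{RJLP}}\label{sec:gap}

In both schemes, feedback separates two messages only after both have been listed. Inequality (e) in the proof of Lemma~11 of \cite{RJLP} (arXiv version) applies the separation to a listed competitor and the transmitted message. It does so from a time at which the transmitted message has not yet appeared in any list. Nothing justifies this step.

The adversary can exploit the gap. It can keep one message free of errors until a second message reaches the list radius. The pair has then used up the list radius only once, while \eqref{eq:F} corresponds to using it twice.

\section{Proof of Theorem \ref{thm:main}: Lower Bound}\label{sec:lb}

\subsection{Overview of Achievability Proof}

A random code keeps every list small and lets Bob separate every small list. Given two consistent messages, we look at the last time at which one of them was unlisted. That message already had many errors, and the two messages are separated shortly afterwards. Together these costs exceed the adversary's budget.

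\subsection{Existence of a Good Code}

\begin{lemma}\label{lem:code}
For large $n$, the sub-codewords can be chosen so that $|\mathcal L_j|\le L$ always holds and \eqref{eq:sep} can always be met.
\end{lemma}

\begin{proof}
Choose all sub-codewords independently and uniformly. Fix $j$, the symbols $z_1,\dots,z_{j-1}$, and a received prefix with $un$ unerased symbols. If $\rho(u)<0$, the list is empty. Otherwise $0\le\rho(u)\le\theta u$, and each message is listed independently with probability at most $q^{-ng(u,\rho(u))}$.

We have $g(u,\rho(u))\ge g(b,p)$. For $u\ge b$ this follows from $\partial_ug\ge0$. For $u<b$, subadditivity gives
\[
g(b,p)\le g(u,\rho(u))+g(b-u,\theta(b-u))=g(u,\rho(u)).
\]
So more than $L$ messages are listed with probability at most $q^{(R-g(b,p))(L+1)n}\le q^{-2n}$. There are at most $NK^N(q+1)^n=o(q^{2n})$ cases, so with probability tending to one every list has size at most $L$.

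Next fix a block and a nonempty set of at most $L$ messages. By Hoeffding's inequality, a given feedback symbol fails to separate this set as in \eqref{eq:sep} with probability at most $L^2e^{-2n/N^3}$. The $K$ symbols fail independently, so all of them fail with probability at most $L^{2K}q^{-2Ln}$. A union bound over at most $Nq^{Ln}$ cases completes the proof.
\end{proof}

\subsection{Uniqueness of the Consistent Message}

Take the code of Lemma~\ref{lem:code}, and suppose that $\bm y$ is consistent with $m\ne m'$. Let $E$ be the number of erasures, plus the number of errors of $m$, plus the number of errors of $m'$. Then $E\le(2p+r)n$.

Let $j\in\{0,\dots,N\}$ be the largest index with $\{m,m'\}\not\subseteq\mathcal L_j$. Put $t=j/N$, and let $un$ be the number of unerased symbols in the first $j$ blocks. One of the two messages has more than $\rho(u)n$ errors in these blocks. It has at most $pn$ errors, so $\rho(u)<p$ and hence $\rho(u)=p-\theta(b-u)$. These blocks also contain $(t-u)n$ erasures.

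In every block $i\ge j+2$, the two messages are separated by \eqref{eq:sep}. Each position in which their codewords differ adds at least one to $E$. These blocks therefore add at least $(\theta-\epsilon)(1-t-\epsilon)n\ge(\theta(1-t)-2\epsilon)n$. Altogether,
\begin{align*}
E/n&\ge p-\theta(b-u)+(t-u)+\theta(1-t)-2\epsilon\\
&\ge p+\theta(1-b)-2\epsilon\\
&=2p+r+\theta(a-b)-2\epsilon .
\end{align*}
By \eqref{eq:par} this exceeds $2p+r$, a contradiction. Hence every $R<g(a,p)$ is achievable with $O(1)$ bits.\hfill$\square$

\section{Proof of Theorem \ref{thm:main}: Upper Bound}\label{sec:ub}

If $p=r=0$, then $U_q=1$ and there is nothing to prove. Otherwise, fix $R>U_q(p,r)$.

The constraints of \eqref{eq:U} are linear in $(\ell_1,\ell_1\delta_1,\ell_2,\ell_2\delta_2)$, and the objective is continuous in these variables. For $\ell$ slightly below $1/2$, the point $(\ell,0,\ell,0)$ is feasible and satisfies \eqref{eq:c2} strictly. Move a minimizer slightly towards this point. We obtain parameters with $\ell_1,\ell_2>0$ and $\ell_1+\ell_2<1$ that satisfy \eqref{eq:c1} and, for some $\epsilon\in(0,1)$,
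\begin{align}
2\ell_1\delta_1+\ell_2\delta_2+\theta(1-\ell_1-\ell_2)&\le2p+r-2\epsilon,\label{eq:s1}\\
\ell_1(1-H_q(\delta_1))+\ell_2\Lambda_q(\delta_2)&\le R-2\epsilon.\label{eq:s2}
\end{align}
Put $n_1=\lfloor\ell_1n\rfloor$, $n_2=\lfloor\ell_2n\rfloor$ and $n_3=n-n_1-n_2$. Assume $B2^B=o(n)$. We show that for large $n$ every code of rate $R$ has a confusable pair.

\subsection{Overview of Converse Proof}

The attack has three stages, of lengths $n_1$, $n_2$ and $n_3$. In the middle stage, Bob receives exactly what Alice would send for one message $m$. This costs $m$ nothing and costs a competitor $m'$ its distance from $m$. The linear programming bound supplies a pair for which this distance is small. The difficulty is that the same pair must also be close in the last stage, whatever feedback Bob sends. We show that this extra requirement costs only a factor $q^{o(n)}$ in the number of messages.

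\subsection{Summary of the ``Babble-Follow-Push'' Attack}

\textbf{Babble.} The adversary fixes a word $\bm y_{\rm b}\in\mathcal Q^{n_1}$ as the first part of the output. Let $\mathcal A_1$ be the set of messages for which this takes at most $\delta_1n_1$ errors. The word is chosen to maximize $|\mathcal A_1|$.

\textbf{Follow.} For $m\in\mathcal A_1$, consider the transmission of $m$ in which Bob receives $\bm y_{\rm b}$ and then $n_2$ uncorrupted symbols. Call these symbols $\bm w(m)$. Group the messages by the feedback that Bob sends at times up to $n_1+n_2$ in this transmission. Let $\mathcal A_2$ be a largest group, so that $|\mathcal A_2|\ge2^{-B}|\mathcal A_1|$. Let $\mathcal Z'\subseteq\mathcal Z^T$ consist of the sequences that begin with this group's feedback. For $m\in\mathcal A_2$ and $\bm z\in\mathcal Z'$ we can write
\begin{equation}\label{eq:split}
\mathcal C(m;\bm z)=\bm x(m)\circ\bm w(m)\circ\bm v_{\bm z}(m),\qquad d_H(\bm x(m),\bm y_{\rm b})\le\delta_1n_1 .
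\end{equation}
The adversary selects distinct $m,m'\in\mathcal A_2$ that satisfy the \emph{Closeness Condition}
\begin{equation}\label{eq:close}
d_H(\bm w(m),\bm w(m'))\le\delta_2n_2,\qquad d_H(\bm v_{\bm z}(m),\bm v_{\bm z}(m'))\le(\theta+\epsilon)n_3\ \text{ for all }\bm z\in\mathcal Z'.
\end{equation}
The second part of the output is $\bm w(m)$. Since $m\in\mathcal A_2$, this ensures $f(\bm y)\in\mathcal Z'$ however the output continues.

\textbf{Push.} The last part is built one symbol at a time. The output so far determines what Alice would send next for $m$ and for $m'$. If the two symbols agree, that symbol is delivered. Otherwise the adversary erases the position or delivers one of the two symbols. This spends one erasure, one error for $m$, or one error for $m'$. The adversary uses any of these three budgets that is not yet exhausted.

\subsection{Analysis of the Attack}

\begin{lemma}[Babble]\label{lem:babble}
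$|\mathcal A_1|\ge q^{Rn-n_1(1-H_q(\delta_1))-o(n)}$.
\end{lemma}

\begin{proof}
For $\bm y\in\mathcal Q^{n_1}$, let $\bm x(m,\bm y)$ be the first $n_1$ symbols sent for $m$ when Bob receives $\bm y$. Its $i$th symbol depends only on $m$ and $y_1,\dots,y_{i-1}$. Hence $\bm y\mapsto\bm y-\bm x(m,\bm y)$ is a bijection of $\mathcal Q^{n_1}$. For uniform $\bm y$, it follows that $d_H(\bm x(m,\bm y),\bm y)\le\delta_1n_1$ with probability $q^{-n_1(1-H_q(\delta_1))-o(n)}$. Sum over $m$ and take the best $\bm y$.
\end{proof}

In the next three lemmas, products and exponentials of the matrices $W$ and $S_j$ are taken entrywise. We write $\Sigma(W)$ for the sum of the entries of $W$, and PSD for positive semidefinite. By the Schur product theorem, entrywise products and exponentials of PSD matrices are PSD.

\begin{lemma}[Combining Constraints]\label{lem:combine}
Let $K\ge1$ and $\eta\in(0,1)$. Let $W,S_0,\dots,S_K$ be real symmetric matrices indexed by a finite set. Suppose that $W$ has nonnegative entries, that each $S_j$ has entries in $[-1,1]$, and that $W$, $S_0W$ and $S_1,\dots,S_K$ are PSD. If
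\[
\Sigma(W)>(4K/\eta^2)^{3K/\eta}\tr W,
\]
then there are $m\ne m'$ with $W(m,m')>0$ and $S_j(m,m')>-\eta$ for all $j=0,\dots,K$.
\end{lemma}

\begin{proof}
Let $\beta=\eta^{-1}\ln(4K/\eta^2)$, and put
\[
P=\prod_{i=1}^Ke^{\beta S_i},\qquad G=\frac{2K}{\eta}S_0+\sum_{j=1}^KS_je^{-\beta S_j}.
\]
The matrix
\[
PGW=\frac{2K}{\eta}(S_0W)P+\sum_{j=1}^KS_jW\prod_{i\in[K]\setminus\{j\}}e^{\beta S_i}
\]
is PSD, so $\Sigma(PGW)\ge0$.

The entries of $P$ lie in $[e^{-\beta K},e^{\beta K}]$. Since $se^{-\beta s}\le1$ on $[-1,1]$, the entries of $G$ are at most $3K/\eta$. At an entry where $S_0\le-\eta$, we have $G\le-2K+K\le-1$. At an entry where $S_j\le-\eta$ for some $j\ge1$, we have $G\le3K/\eta-\eta e^{\beta\eta}=-K/\eta\le-1$.

Suppose that the desired pair does not exist. Then $G\le-1$ at every off-diagonal entry where $W>0$, so
\[
0\le\Sigma(PGW)\le\frac{3K}{\eta}e^{\beta K}\tr W-e^{-\beta K}\big(\Sigma(W)-\tr W\big).
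\]
This gives $\Sigma(W)\le(1+3Ke^{2\beta K}/\eta)\tr W\le e^{3\beta K}\tr W$, contrary to the hypothesis.
\end{proof}

The weight $W$ comes from the standard certificate for the first linear programming bound \cite{MRRW,FT,NS}. We include a proof because we need its exact form.

\begin{lemma}[Linear Programming Weight]\label{lem:lp}
Let $\delta\in(0,\theta]$ and $\eta>0$, and let $k$ be large enough in terms of $q,\delta,\eta$. For every finite family $(\bm w(m))_{m\in\mathcal A}$ in $\mathcal Q^k$, with repetitions allowed, there is a PSD matrix $W$ with nonnegative entries and positive diagonal such that
\begin{enumerate}
\item the matrix $\big(\delta-d_H(\bm w(m),\bm w(m'))/k\big)W(m,m')$ is PSD;
\item $\Sigma(W)\ge|\mathcal A|\,q^{-k(\Lambda_q(\delta)+\eta)}\tr W$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $x=\sin^2\phi$ and $\theta=\sin^2\phi_0$ with $0\le\phi\le\phi_0<\pi/2$, then $\gamma(x)=\sin^2(\phi_0-\phi)$. Thus $\gamma$ is a decreasing involution of $[0,\theta]$. Choose $\gamma(\delta)<\tau'<\tau<\theta$ with $H_q(\tau)\le\Lambda_q(\delta)+\eta$. Then $\gamma(\tau')<\delta$.

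Let $A$ be the adjacency operator of the Hamming graph on $\mathcal Q^k$, and let $\mathcal B$ be the ball of radius $\tau k$ about $0$. Let $\mu$ be the top eigenvalue of the connected subgraph induced on $\mathcal B$. Let $h$ be its positive unit eigenvector, extended by zero. Then $Ah\ge\mu h$ pointwise on $\mathcal Q^k$. Also $h(-\bm u)=h(\bm u)$, since this eigenvector is unique.

To bound $\mu$, let $\psi(0)=\sqrt{1-\tau'}$ and $\psi(c)=\sqrt{\tau'/(q-1)}$ for $c\ne0$. The unit vector $\psi^{\otimes k}$ satisfies
\[
\langle\psi^{\otimes k},A\psi^{\otimes k}\rangle=k\Big(\big(\sqrt{1-\tau'}+\sqrt{(q-1)\tau'}\big)^2-1\Big)=qk(\theta-\gamma(\tau')).
\]
By the law of large numbers, its part outside $\mathcal B$ has norm $o(1)$. Since $\|A\|=(q-1)k$, restricting it to $\mathcal B$ changes its Rayleigh quotient by $o(k)$. Hence $\mu\ge qk(\theta-\delta)$ for large $k$.

Let $\omega=e^{2\pi i/q}$ and $\varphi(\bm x)=\sum_{\bm u}h(\bm u)\omega^{\bm u\cdot\bm x}$, which is real. Write $|\bm x|$ for the Hamming weight. The sum of $\omega^{\bm u\cdot\bm x}$ over all $\bm u$ of weight one is $q(\theta k-|\bm x|)$. Therefore
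\[
q(\delta k-|\bm x|)\varphi(\bm x)=\sum_{\bm u}\big(Ah-qk(\theta-\delta)h\big)(\bm u)\,\omega^{\bm u\cdot\bm x}.
\]
Both $\varphi(\bm x)$ and $(\delta k-|\bm x|)\varphi(\bm x)$ are thus nonnegative combinations of characters. Evaluated at $\bm x=\bm w(m)-\bm w(m')$, each gives a PSD matrix. Set $W(m,m')=\varphi(\bm w(m)-\bm w(m'))^2$. By the Schur product theorem, $W$ is PSD and 1) holds.

The function $\varphi^2$ is a nonnegative combination of characters with constant term $\sum_{\bm u}h(\bm u)h(-\bm u)=1$. Hence $\Sigma(W)\ge|\mathcal A|^2$. By Cauchy--Schwarz,
\[
\tr W=|\mathcal A|\,\varphi(0)^2\le|\mathcal A||\mathcal B|\le|\mathcal A|\,q^{kH_q(\tau)}.
\]
This proves 2).
\end{proof}

\begin{lemma}[Close Pair]\label{lem:pair}
Fix $\delta\in[0,\theta]$ and $\epsilon\in(0,1)$. Let $k,k'\le n$ and $K$ be positive integers depending on $n$, with $k\to\infty$ and $K\log(2K)=o(n)$. Suppose that each $m$ in a set $\mathcal A$ has words $\bm w(m)\in\mathcal Q^k$ and $\bm v_1(m),\dots,\bm v_K(m)\in\mathcal Q^{k'}$, and that $|\mathcal A|\ge q^{k\Lambda_q(\delta)+\epsilon n}$. Then for large $n$ there are $m\ne m'$ in $\mathcal A$ with
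\[
d_H(\bm w(m),\bm w(m'))\le\delta k,\qquad d_H(\bm v_j(m),\bm v_j(m'))\le(\theta+\epsilon)k'\ \text{ for all }j\in[K].
\]
\end{lemma}

\begin{proof}
For $j\in[K]$, let $S_j(m,m')=\theta-d_H(\bm v_j(m),\bm v_j(m'))/k'$. This is the average over coordinates of the kernel $\mathbf 1\{c=c'\}-1/q$ on $\mathcal Q$. That kernel is an orthogonal projection, so $S_j$ is PSD. For fixed $\eta$, the factor $(4K/\eta^2)^{3K/\eta}$ in Lemma~\ref{lem:combine} is $q^{o(n)}$.

Suppose that $\delta>0$. Choose $0<\eta<\min\{\delta,\epsilon\}$ with $\Lambda_q(\delta-\eta)+\eta\le\Lambda_q(\delta)+\epsilon/2$. Let
\[
S_0(m,m')=\delta-\eta-d_H(\bm w(m),\bm w(m'))/k,
\]
and take $W$ from Lemma~\ref{lem:lp} with $\delta-\eta$ in place of $\delta$. Then $\Sigma(W)\ge q^{\epsilon n/2}\tr W$, and Lemma~\ref{lem:combine} gives the pair.

If $\delta=0$, take $\eta=\epsilon$, $S_0=0$ and $W(m,m')=\mathbf 1\{\bm w(m)=\bm w(m')\}$. Since $\Lambda_q(0)=1$, Cauchy--Schwarz gives $\Sigma(W)\ge|\mathcal A|^2q^{-k}\ge q^{\epsilon n}\tr W$. The pair from Lemma~\ref{lem:combine} has $W(m,m')>0$, so $\bm w(m)=\bm w(m')$.
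\end{proof}

\subsection{Combining Intermediate Results}

By Lemma~\ref{lem:babble}, \eqref{eq:s2} and $B=o(n)$, we have $|\mathcal A_2|\ge q^{n_2\Lambda_q(\delta_2)+\epsilon n}$ for large $n$. Apply Lemma~\ref{lem:pair} with $k=n_2$, $k'=n_3$ and $K=|\mathcal Z'|\le2^B$. It gives a pair $m,m'$ that satisfies \eqref{eq:close}.

By \eqref{eq:split}, after the follow stage $m$ has at most $\delta_1n_1$ errors and $m'$ has at most $\delta_1n_1+\delta_2n_2$ errors. By \eqref{eq:c1}, neither count exceeds $pn$. No erasure has been used. The three remaining integer budgets are therefore nonnegative. By \eqref{eq:s1}, for large $n$ their sum is at least
\[
(2p+r)n-2\delta_1n_1-\delta_2n_2-3\ge(\theta+\epsilon)n_3 .
\]

Suppose that the push stage meets a disagreement when all three budgets are exhausted. Complete $\bm y$ arbitrarily and put $\bm z=f(\bm y)\in\mathcal Z'$. Then $\bm v_{\bm z}(m)$ and $\bm v_{\bm z}(m')$ differ in more than $(\theta+\epsilon)n_3$ positions, contradicting \eqref{eq:close}. So the push stage finishes, and its output is consistent with both $m$ and $m'$. No rate $R>U_q(p,r)$ is achievable.\hfill$\square$

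\section{Conclusion}\label{sec:end}

For $2p+r<\theta$, we have placed the zero-error capacity with $O(1)$-bit feedback between rescaled GV and linear programming bounds. The upper bound holds for up to $(1-\epsilon)\log_2n$ feedback bits. It rules out the formula of \cite{RJLP} on a range of parameters for every alphabet. For erasures alone the formula stands, and the feedback needed to approach it is logarithmic in the reciprocal of the gap.

Two questions remain. Is the capacity below \eqref{eq:F} for every $p>0$ with $\Delta>0$? Can $\Lambda_q$ in Theorem~\ref{thm:main} be replaced by the true rate-distance function of ordinary codes? If it can, then our lower bound is the exact binary capacity, provided that the binary GV bound is tight.

\appendices

\section{Proofs of Corollaries \ref{cor:order} and \ref{cor:strict}}

Let $\eta\in(0,\theta]$ and $\delta=\theta-\eta$. Since $(q-1)(1-\delta)-\delta=q\eta$,
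\[
\gamma(\delta)=\frac{q\eta^2}{\big(\sqrt{(q-1)(1-\delta)}+\sqrt\delta\big)^2}\le q\eta^2 .
\]
Also $H_q(\tau)\le\tau\log_q(e(q-1)/\tau)$, and the right side increases for $\tau\le q-1$. Hence
\begin{equation}\label{eq:quad}
\Lambda_q(\theta-\eta)\le q\eta^2\log_q(e/\eta^2).
\end{equation}

Next put $u_0=1-r/\theta$ and $x=p/u_0<\theta/2$. The substitution $\delta=\bar p/\alpha(\bar p)$ in \eqref{eq:F} gives $\alpha(\bar p)=\Delta/(\theta-2\delta)$, so
\begin{equation}\label{eq:Fs}
F_q(p,r)=\Delta\min_{0\le\delta\le x}\sigma(\delta),\qquad\sigma(\delta)=\frac{1-H_q(\delta)}{\theta-2\delta}.
\end{equation}
The sign of $\sigma'$ is that of $2(1-H_q(\delta))-(\theta-2\delta)H_q'(\delta)$. On $(0,\theta/2)$, this expression increases strictly from $-\infty$ to a positive value. So $\sigma$ decreases up to $p^*$ and increases afterwards. The equation $\sigma'(p^*)=0$ gives
\begin{equation}\label{eq:pstar}
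H_q'(p^*)=2\sigma(p^*),\qquad 1+\log_q(1-p^*)=\theta\sigma(p^*).
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:order}]
We have $p/a=\theta-\eta$ with $\eta=\Delta/a$. Pinsker's inequality gives $1-H_q(\theta-\eta)\ge2\eta^2/\ln q$. Together with \eqref{eq:quad} and Theorem~\ref{thm:main}, this proves the displayed bounds. For fixed $r$, $a$ tends to $(\theta-r)/(2\theta)>0$ as $\Delta\downarrow0$. Finally, \eqref{eq:Fs} gives $\sigma(p^*)\Delta\le F_q\le\Delta/\theta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:strict}]
By \eqref{eq:quad}, we can fix $\delta\in(0,\theta)$ with
\begin{equation}\label{eq:gain}
\Lambda_q(\delta)<(\theta-\delta)\sigma(p^*).
\end{equation}

\emph{Case $x>p^*$.} Here $F_q=\sigma(p^*)\Delta$. Take
\[
\delta_1=p^*,\qquad\delta_2=\delta,\qquad\ell_2=t,\qquad\ell_1=\frac{\Delta-t(\theta-\delta)}{\theta-2p^*}.
\]
Then \eqref{eq:c2} holds with equality. At $t=0$ we have $0<\ell_1<\Delta/(\theta-2x)=u_0\le1$ and $\ell_1\delta_1<u_0x=p$. So the point is feasible for small $t>0$. Its objective is $F_q+t\big(\Lambda_q(\delta)-(\theta-\delta)\sigma(p^*)\big)<F_q$.

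\emph{Case $0<x\le p^*$.} Here $F_q=g(u_0,p)$. Take
\[
\ell_1=u_0-t(1+\delta/\theta),\qquad\ell_1\delta_1=p-t\delta,\qquad\ell_2=t,\qquad\delta_2=\delta .
\]
Both \eqref{eq:c1} and \eqref{eq:c2} hold with equality, and the point is feasible for small $t>0$. The objective equals $F_q$ at $t=0$. By \eqref{eq:g}, its derivative there is
\[
D(x,\delta)=\Lambda_q(\delta)+\delta H_q'(x)-(1+\delta/\theta)\big(1+\log_q(1-x)\big).
\]
By \eqref{eq:pstar} and \eqref{eq:gain}, $D(p^*,\delta)=\Lambda_q(\delta)-(\theta-\delta)\sigma(p^*)<0$. By continuity, $D(x,\delta)<0$ on some interval $[p_0,p^*]$ with $p_0<p^*$.

The formula for $D$ holds for every $\delta\in(0,\theta)$. For $q=2$, take $\delta=1/4$. Then $\partial_xD$ has the sign of $\frac32-\frac1{4x}$, which is negative for $x\le p^*<1/6$. Moreover,
\[
D(0.06,\tfrac14)=H_2\Big(\frac{2-\sqrt3}{4}\Big)+\frac14\log_2\frac{47}{3}-\frac32\log_21.88<0.355+0.993-1.366<0 .
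\]
So $p_0=0.06$ works.
\end{proof}

\section{Proof of Theorem \ref{thm:bits}}

Here $p=0$ and $a=1-r/\theta\in(0,1)$.

\subsection{Necessity}

By \eqref{eq:quad}, fix $\eta\in(0,\theta)$ with $\Lambda_q(\theta-\eta)<\eta/8$. Let $\Gamma=1+4/\eta$ and $c_0=\frac12\min\{a,1-a\}$. For $i\in[B+1]$, put $\lambda_i=c_0\Gamma^{-i}$. We show that no rate $R\ge a-\lambda_{B+1}/2$ is achievable with $B$ bits. This gives $B=\Omega(\log(1/\epsilon))$.

We may assume that there are at most $B$ feedback times, since feedback with $|\mathcal Z|=1$ can be deleted. The $B+1$ windows $((a+\lambda_i)n,(a+\Gamma\lambda_i)n]$ are disjoint, so one of them contains no feedback time. Write $\lambda$ for its parameter and $\ell n$ for its length, so that $\ell=4\lambda/\eta$.

The adversary leaves the first $(a-\lambda)n$ symbols intact and erases the next $2\lambda n$. By pigeonhole, at least $q^{\lambda n/2}$ messages give the same output so far, and hence the same feedback. Let $\bm w(m)$ be the symbols that such a message sends in the window. Let $\bm v_{\bm z}(m)$ be its later symbols, for each of the at most $2^B$ completions $\bm z$ of the feedback.

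Since $\ell\Lambda_q(\theta-\eta)<\lambda/2$, Lemma~\ref{lem:pair} applies with $\delta=\theta-\eta$ and a small $\epsilon'<\lambda$. The adversary erases every remaining position in which the resulting two messages disagree. The total fraction of erasures is at most
\[
2\lambda+(\theta-\eta)\ell+\theta(1-a-\lambda-\ell)+\epsilon'\le r-2\lambda+\epsilon'<r .
\]
So the two messages are confusable.

\subsection{Sufficiency}

Fix $c>0$ and $\kappa\in(1,2]$ with $(1-c)/\kappa\ge\theta+c$. Put $L=\lceil3/c\rceil$, $J=\lceil2c^{-2}\ln q\rceil$ and $K=32J$. These constants depend only on $q$. For small $\epsilon$, we achieve the rate $R=a-3\epsilon$ with $O(\log(1/\epsilon))$ feedback symbols from $[K]$.

\emph{Scheme.} Alice first sends her message uncoded in $Rn$ symbols, and Bob receives $\bm y_0$. Let $x_0=0$ and $x_j=\min\{\epsilon\kappa^{j-1},1-R\}$ for $j\ge1$. Block $j$ occupies the times in $((R+x_{j-1})n,(R+x_j)n]$. There are $O(\log(1/\epsilon))$ nonempty blocks. A \emph{tree code} gives each message a sub-codeword for block $j$ at each node $(z_1,\dots,z_{j-1})\in[K]^{j-1}$.

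The \emph{trigger} is the first block $j$ by the end of which Bob has at least $(R+cx_j)n$ unerased symbols. It exists because $r\le(1-c)(1-R)$. After each earlier block, Bob sends the symbol $1$. At the trigger, he lists the messages that agree with everything he has received.

Call a tree code \emph{good for $\bm y_0$} if the following holds for every continuation of $\bm y_0$ up to a trigger $j$. Some choice of the remaining feedback makes every two listed messages differ in at least $(\theta(1-R-x_j)-cx_j)n$ later positions. With a good code, Bob sends that feedback.

\emph{Correctness.} If $j\ge2$, then block $j-1$ was not the trigger. So more than $(1-c)x_{j-1}n\ge(\theta+c)x_jn$ erasures have occurred. If $j=1$, then $(\theta+c)x_j\le\epsilon$. In both cases, at least $((\theta+c)x_j-\epsilon)n$ erasures have occurred by the trigger.

To keep two listed messages consistent, the adversary must erase all their later disagreements. This needs a total of at least $(\theta(1-R)-\epsilon)n\ge(r+\epsilon/2)n$ erasures, which is impossible.

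\emph{Existence.} Fix $\bm y_0$, with $\lambda n$ erasures, and choose all sub-codewords independently and uniformly. Implied constants in the probability estimates below do not depend on $n$. Fix a continuation with trigger $j$. It has at least $(\lambda+cx_j)n$ unerased symbols, and $q^{\lambda n}$ messages agree with $\bm y_0$. So the list has more than $L$ members with probability at most $q^{-cx_jLn}\le q^{-3x_jn}$.

Condition on the sub-codewords up to block $j$, and suppose that the list has at most $L$ members. For block $j+d$, there are $K^d$ nodes that Bob can still reach. This block has length $\ell n$ with $\ell\le2^dx_j$. Call such a node \emph{bad} if two listed messages have sub-codewords there at distance less than $(\theta\ell-c2^{-d}x_j)n$.

The nodes are bad independently. By Hoeffding's inequality, each is bad with probability at most $L^2\exp(-2c^28^{-d}x_jn)$. Hence at least $J8^d$ of them are bad with probability $O(e^{-2c^2Jx_jn})=O(q^{-3x_jn})$. If this happens for no $d$, then a uniformly random path meets a bad node with probability at most $\sum_{d\ge1}J8^d/K^d<1$. Some path therefore avoids all bad nodes, and it gives the required separation.

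There are at most $q^{2x_jn}$ continuations with trigger $j$, and $x_j\ge\epsilon$. So a random tree code fails to be good for $\bm y_0$ with probability $O(q^{-\epsilon n})$. Take $\lceil3/\epsilon\rceil$ independent tree codes. All of them fail for a given $\bm y_0$ with probability $O(q^{-3n})$, and there are at most $q^{2n}$ words $\bm y_0$. For large $n$, some such family contains a good code for every $\bm y_0$.

After receiving $\bm y_0$, Bob names a good code with $O(\log(1/\epsilon))$ feedback symbols at consecutive times, while Alice sends dummy symbols. These $O(1)$ extra channel uses are absorbed by the slack $\epsilon n/2$. The total feedback is $O(\log(1/\epsilon))$ bits.\hfill$\square$

\section{Small Error Fractions}\label{app:small}

Let $r=0$, and take a zero-error code of rate $R$ with $B=O(1)$. At least $q^{Rn}2^{-B}$ messages produce the same feedback when sent without corruption. Suppose that two of them, $m$ and $m'$, have noiseless codewords within distance $pn$ on the first $n-\lfloor pn\rfloor$ positions. The adversary can deliver the symbols of $m$ on these positions and the symbols of $m'$ on the rest. This makes the two messages confusable.

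These prefixes therefore form an ordinary code of relative distance at least $p/(1-p)-o(1)$ and rate at least $R/(1-p)-o(1)$. If $C_q^{O(1)}(p,0)=1-H_q(p)$ for some $p\in(0,p^*]$, this rate can be taken arbitrarily close to $(1-H_q(p))/(1-p)$. That exceeds the GV rate $1-H_q(p/(1-p))$.

\end{document}
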